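\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{On long Edgeworth-type expansions for weighted sums of finitely supported random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted sums of $n$ independent copies of a fixed, finitely supported random vector in $\R^k$, with weights uniform on the unit sphere. We ask how well their distribution can be approximated on convex sets by the normal density times a polynomial, when the polynomial may depend on the weights and its degree grows faster than $n$ but subexponentially. The least error is exponentially small, and we find its exact rate for two classes of distributions. For independent coordinates, and so always for $k=1$, the rate is the largest mean value of the modulus of a coordinate's characteristic function. For random signs the error is $(2/\pi)^{n+o(n)}$. For the uniform distribution on $m\ge m_0(k)$ generic points, the rate is given by the $k$-th moment of a planar random walk if $k\le3$. If $k\ge4$, the error is $m^{-2n/(k+1)+o(n)}$, and no choice of weights gives a better rate.
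\end{abstract}

\section{Introduction and Main Results}

Consider independent copies $X_1,\dots,X_n$ of a centered random vector in $\R^k$ with identity covariance matrix. For $\theta\in S^{n-1}$, write $F_\theta$ for the distribution of $\theta_1X_1+\dots+\theta_nX_n$. Let $\phi$ be the standard normal density, $\mathfrak B$ the class of convex Borel sets, and $\mathfrak H\subset\mathfrak B$ the class of half-spaces. For equal weights and a finite third moment, Sazonov \cite{Saz} bounded the error of the normal approximation on $\mathfrak B$ by $O(n^{-1/2})$. For random signs the atoms of the sum have this order, so no smooth correction can help.

Unequal weights break up the atoms. Under a fourth moment, Klartag and Sodin \cite{KS} obtained the order $1/n$ for most $\theta$ when $k=1$, and Ayvazyan and Ulyanov \cite{AU} did so for every $k$. Under a fifth moment, and with vanishing third moments, Bobkov \cite{Bob} for $k=1$ and Ayvazyan \cite{Ay} for general $k$ used a short Edgeworth correction to get
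\begin{equation}\label{short}
\E_\theta\sup_{B\in\mathfrak B}\Big|F_\theta(B)-\int_B\Big(1+\frac3n\sum_{|\beta|=4}\frac{\kappa_\beta}{\beta!}H_\beta\Big)\phi\,dx\Big|\le C(k)\frac{\E\|X_1\|^5}{n^{3/2}}.
\end{equation}
Here $\E_\theta$ is the average over the sphere, $\kappa_\beta$ are the cumulants of $X_1$, and $H_\beta$ are the Hermite polynomials. (We take the sign of the correction from \cite{Bob}; it is printed reversed in \cite{Ay}.) See \cite{BCG,K} for related results, including dependent summands.

It is natural to ask where this improvement ends. What accuracy is possible for typical weights if the correction may be long and may depend on $\theta$? Let $\mathcal G_D$ be the space of functions $q\phi$, where $q$ is a real polynomial of degree at most $D$. For a class of sets $\mathfrak C$, put
\[
\Delta_D(\theta,\mathfrak C)=\inf_{g\in\mathcal G_D}\ \sup_{B\in\mathfrak C}\Big|F_\theta(B)-\int_Bg\,dx\Big|.
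\]
An Edgeworth expansion with $s$ correction terms belongs to $\mathcal G_{3s}$.

\emph{Throughout, the distribution of $X_1$ is fixed and has finite support $A$, and $D=D_n$ satisfies}
\begin{equation}\label{D}
D_n/n\to\infty,\qquad \log D_n=o(n).
\end{equation}
We say that $\mathfrak C$ \emph{has rate} $\lambda$ if, for every such sequence,
\[
\E_\theta\Delta_D(\theta,\mathfrak C)=\lambda^{n+o(n)}\quad\text{and}\quad \Delta_D(\theta,\mathfrak C)^{1/n}\to\lambda\ \text{ in probability}.
\]

\begin{theorem}\label{t1}
Suppose that the coordinates of $X_1$ are independent, with characteristic functions $f_1,\dots,f_k$. Then both $\mathfrak H$ and $\mathfrak B$ have rate
\[
\max_{1\le j\le k}\ \lim_{R\to\infty}\frac1{2R}\int_{-R}^R|f_j(t)|\,dt .
\]
In particular, the rate is $2/\pi$ if $X_1$ is uniform on $\{-1,1\}^k$.
\end{theorem}

For random signs on the line, the error $(2/\pi)^{n+o(n)}$ is exponentially larger than the atoms $2^{-n}$. It is exponentially smaller than the discrepancy $2^{-n/2}$ of $2^n$ independent points. The proof shows that it is caused by a peak of the characteristic function of height about $(2/e)^n$, at a frequency about $(\pi/e)^n$.

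Without a product structure the dimension matters. Call a set of $m$ points \emph{generic} if it is an invertible affine image of a set whose $km$ coordinates are algebraically independent. Almost every $m$-point set is generic, and it stays so after centering and normalization. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on the unit circle of $\mathbb C$.

\begin{theorem}\label{t2}
Let $X_1$ be uniform on a generic set of $m\ge m_0(k)$ points. Then $\mathfrak H$ has rate
\[
\frac1m\big(\E|\zeta_1+\dots+\zeta_m|^k\big)^{1/k}.
\]
If $k\le3$, then $\mathfrak B$ has the same rate. If $k\ge4$, then $\mathfrak B$ has the strictly larger rate $m^{-2/(k+1)}$.
\end{theorem}

Both theorems follow from bounds for general finitely supported distributions. Let $f$ be the characteristic function of $X_1$. For an affine subspace $L$, let $\|f\|_{s,L}^s$ be the limit of the averages of $|f|^s$ over large balls of $L$. Put $s(d)=\max\{d,4(d-1)/3\}$ and
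\begin{gather*}
\Lambda_0=\sup_{\dim L\ge1}\|f\|_{\dim L,\,L},\qquad
\Lambda_1=\sup_{\dim L\ge1}\|f\|_{s(\dim L),\,L},\\
\Lambda_2=\max_{L\ne\R^k}\P(X_1\in L)^{2/(\codim L+1)},\qquad \Lambda=\max\{\Lambda_1,\Lambda_2\}.
\end{gather*}
These numbers lie in $(0,1)$, see \eqref{coll} below, and $\Lambda_1=\Lambda_0$ for $k\le4$.

\begin{theorem}\label{t3}
{\rm(a)} One has $\E_\theta\Delta_D(\theta,\mathfrak H)\le\Lambda_0^ne^{o(n)}$ and $\E_\theta\Delta_D(\theta,\mathfrak B)\le\Lambda^ne^{o(n)}$.

{\rm(b)} If the supremum defining $\Lambda_0$ is attained at a linear subspace, then $\mathfrak H$ has rate $\Lambda_0$.

{\rm(c)} If $k\ge2$ and $X_1$ is uniform on $m$ points, then, uniformly in $\theta\in S^{n-1}$,
\[
\Delta_D(\theta,\mathfrak B)\ge m^{-2n/(k+1)}e^{-o(n)}.
\]
\end{theorem}

The lower bounds apply in particular to the classical Edgeworth sums. The upper bounds are attained by an explicit resummation, given in \eqref{resum}, and we do not claim them for the classical sums. We also do not determine the rate for every finitely supported distribution when $k\ge2$.

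The closest earlier results known to us are the following. Klartag and Sodin \cite{KS} remark that $t\theta$ stays far from $\mathbb Z^n$ up to $t=e^{cn}$ for typical $\theta$. This points to exponential accuracy, but does not identify a rate. Aistleitner, Hofer and Larcher \cite{AHL} showed that the $L^1$ norm of a lacunary product of sines governs the typical discrepancy of Thue--Morse--Kronecker sequences. The case $k=1$ of Theorem \ref{t1} is an analogous phenomenon. The constant $2/\pi$ appears, through a first moment bound, in work on random Bernoulli convolutions \cite{BKTZ}. The exponent $2/(k+1)$ comes from Schmidt's lower bound for the discrepancy of convex sets \cite{Sch}, and part (c) uses his argument. Stute \cite{St} showed that independent points attain this exponent for $k\ge3$. In Theorem \ref{t2} it is attained, for $k\ge4$, by $m^n$ points that depend on only $n$ random parameters. This dependence is the main difficulty in the upper bound.

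\section{Notation and auxiliary results}

{\it Notation.} Constants $C,c$ may depend on the distribution and on fixed parameters such as $\eps$ and $M$, but not on $n$. We always take $n$ large. A quantity is \emph{negligible} if it is $O(e^{-Mn})$ for every $M$.

Let $\xi=(\xi_1,\dots,\xi_n)$ be standard normal and $\theta=\xi/\|\xi\|$. For a function $h$ on $\R^k$, put
\[
\Pi h(t)=\prod_{i=1}^nh(\xi_it).
\]
Let $\mu$ be the distribution of $\sum\xi_iX_i$ for given $\xi$, so that $\hat\mu=\Pi f$. The event $\|\xi\|>n$ has negligible probability. Outside this event, if $h$ is a fixed Lipschitz function with $\inf h>0$, then
\begin{equation}\label{lip}
\Pi h(t)\le2\,\Pi h(t')\qquad\text{for }\|t-t'\|\le Cn^{-2}.
\end{equation}

Put $N=\min\{\lfloor D/12\rfloor,n^2\}$ and $T_0=\frac14(N/n)^{1/4}$, so that $T_0\to\infty$. Let $\hat\chi$ be a fixed smooth even cutoff with values in $[0,1]$, dilated to equal $1$ for $\|t\|\le T_0$ and $0$ for $\|t\|\ge2T_0$. Then $\|\chi\|_1\le C$ and $\|\chi\|_\infty\le n^C$. Define
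\[
\nu=\mu-\mu*\chi .
\]

An almost periodic function is a uniform limit of trigonometric polynomials $\sum c_\omega e^{i\langle\omega,t\rangle}$. For such a function $h$ and a linear subspace $V$, let $h_V(t)$ be its mean value over $t+V$. On trigonometric polynomials this operation keeps exactly the frequencies $\omega\perp V$. In particular, if $\dim V=j\ge1$, then
\begin{equation}\label{coll}
(|f|^2)_V\le\P(X_1-X_2\in V^\perp)\le\Lambda_2^{(j+1)/2}<1 .
\end{equation}
Finally, for a small $\eta>0$ put $\psi=(|f|^2+\eta^2)^{1/2}$, so that $|f|\le\psi\le|f|+\eta$.

The first two lemmas reduce the upper bounds to estimates for $\nu$.

\begin{lemma}\label{herm}
For $D\ge2$, $g\in\mathcal G_D$ and a multi-index $\beta$, with $C=C(k,\beta)$,
\[
\|\partial^\beta g\|_1+\|\partial^\beta g\|_\infty\le D^C\|g\|_2,\qquad
\|g\|_2\le D^C\sup_{B\in\mathfrak B}\Big|\int_Bg\,dx\Big|.
\]
\end{lemma}

\begin{proof}
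The space $\mathcal G_D$ is spanned by the Hermite functions of degree at most $D$. By their recurrence relations, $\partial_j$ and multiplication by $x_j$ map $\mathcal G_D$ into $\mathcal G_{D+1}$ with $L^2$ norm at most $\sqrt{2D+2}$. The Cauchy--Schwarz and Sobolev inequalities now give the first bound. If $G(x)$ is the integral of $g$ over the orthant $(-\infty,x]$, then $\|g\|_2^2=|\int G\,\partial_1\cdots\partial_kg\,dx|$. Together with the first bound, this gives the second.
\end{proof}

\begin{lemma}\label{transfer}
Let $\mathfrak B_1$ consist of the convex sets of diameter at most $1$. Up to negligible terms,
\[
\E\Delta_D(\theta,\mathfrak H)\le n^C\,\E\sup_{B\in\mathfrak H}|\nu(B)|,\qquad
\E\Delta_D(\theta,\mathfrak B)\le n^C\,\E\sup_{B\in\mathfrak B_1}|\nu(B)|.
\]
\end{lemma}

\begin{proof}
Define a kernel $K$ by
\[
\hat K(t)=e^{-\|t\|^2/4}p_N(t),\qquad p_N(t)=\sum_{j\le N}\frac{(\|t\|^2/4)^j}{j!}.
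\]
Then $K(\cdot/\sqrt2)\in\mathcal G_{2N}$ and $0\le\hat K\le\min\{1,2^Ne^{-\|t\|^2/8}\}$. Hence $\|K\|_2\le n^C$, and $\|K\|_1\le n^C$ by Lemma \ref{herm}. The proof of that lemma also gives $\big\|\|x\|^nK\big\|_2\le(Cn)^n$. So $\int_{\|x\|>n^2}|K|$ is negligible.

Expand $\hat F_\theta(t)e^{\|t\|^2/4}=\sum_jc_j(t)$, where $c_j$ is a homogeneous polynomial of degree $j$. The support of $F_\theta$ has radius $O(\sqrt n)$. Cauchy's estimate for $z\mapsto\sum_j c_j(t)z^j$ on $|z|=4/3$ therefore gives
\[
|c_j(t)|\le(3/4)^j\exp\big(C\sqrt n\,\|t\|+\tfrac49\|t\|^2\big).
\]
Also $p_N(t)\le10^Ne^{\|t\|^2/40}$, and $\frac49+\frac1{40}<\frac12$. Thus $c_jp_Ne^{-\|t\|^2/2}$ is the Fourier transform of an element of $\mathcal G_{j+2N}$ with $L^2$ norm at most $(3/4)^j10^Ne^{Cn}$. Define $g\in\mathcal G_{12N}\subset\mathcal G_D$ by
\begin{equation}\label{resum}
\hat g(t)=e^{-\|t\|^2/2}\,p_N(t)\sum_{j\le10N}c_j(t).
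\end{equation}
Since $10(3/4)^{10}<0.6$ and $N/n\to\infty$, Lemma \ref{herm}, applied to each omitted term, shows that $\|F_\theta*K-g\|_1$ is negligible.

Let $K_\xi(x)=\|\xi\|^{-k}K(x/\|\xi\|)$. Dilation by $\|\xi\|$ turns $F_\theta-F_\theta*K$ into
\begin{equation}\label{split}
\mu-\mu*K_\xi=\nu-\nu*K_\xi+\mu*(\chi-\chi*K_\xi).
\end{equation}
For $z\in\mathbb C^k$ with $\|z\|\le\sqrt N$,
\[
|1-\hat K(z)|=\frac1{N!}\Big|\int_0^{(z_1^2+\dots+z_k^2)/4}y^Ne^{-y}dy\Big|\le e^{N/4}(e/4)^{N+1}\le0.9^N .
\]
Outside an event of negligible probability we have $\|\xi\|\le(nN)^{1/4}$, and then $\|\xi\|\|t\|\le\sqrt N/2$ on the support of $\hat\chi$. By Cauchy's estimate, the derivatives of order at most $k+1$ of the Fourier transform of $\chi-\chi*K_\xi$ are at most $n^C0.9^N$. So the last term of \eqref{split} has negligible total variation.

Since $\|K_\xi\|_1\le n^C$, the claim for half-spaces follows. A convex set $B$ may first be intersected with the ball of radius $2n^2$, at a negligible cost. Then $\|\xi\|B$ is a disjoint union of at most $n^C$ sets from $\mathfrak B_1$.
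\end{proof}

The next lemma bounds the peaks of the products $\Pi h_V$, where $h$ is a power of $\psi$.

\begin{lemma}\label{first}
Fix a linear subspace $V$, numbers $s_1,\dots,s_k\ge1$, and $\eps,M>0$. Let $\lambda\ge\eta+\sup_{\dim L\ge1}\|f\|_{s_{\dim L},L}$. There are a constant $C_V$ and a random variable $\Xi\ge0$ with $\E\Xi\le e^{\eps n}$ such that the following holds when $\|\xi\|\le n$. For every $t$ with $Y=\dist(t,V)\in[C_V,e^{Mn}]$, there is $d$ with $\dim V<d\le k$ and
\[
\big(\Pi(\psi^{s_d})_V(t)\big)^{1/s_d}\le\Xi\,\lambda^n\,Y^{(d-\dim V)/s_d}.
\]
\end{lemma}

\begin{proof}
By $V$-invariance and \eqref{lip}, it suffices to take $t$ in a grid of mesh $n^{-2}$ in $V^\perp$. Choose trigonometric polynomials $\tau_d$ with frequencies in $V^\perp$ such that
\[
(\psi^{s_d})_V\le\tau_d\le e^{\eps/4}(\psi^{s_d})_V .
\]
Let $R$ be a large constant. Given $t$, let $U$ be the orthogonal complement of the set of those frequencies $\omega$ of $\tau_1,\dots,\tau_k$ for which $|\langle\omega,t\rangle|\le R$. There are finitely many possible $U$, each contains $V$, and $\dist(t,U)\le C$. Hence $d=d(t)=\dim U$ exceeds $\dim V$ if $C_V$ is large.

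A frequency not orthogonal to $U$ satisfies $\E e^{i\xi_1\langle\omega,t\rangle}\le e^{-R^2/2}$. Therefore
\[
\E\tau_d(\xi_1t)\le\sup(\tau_d)_U+Ce^{-R^2/2}\le e^{\eps/2}\lambda^{s_d}.
\]
The grid points with $d(t)=d$ lie within bounded distance of finitely many subspaces of dimension $d-\dim V$. So the sum of $\|t\|^{\dim V-d}$ over these points, in the given range, is at most $n^C$. It follows that
\[
\Xi=C\sum_d\Big(\sum_{t:\,d(t)=d}\lambda^{-s_dn}\|t\|^{\dim V-d}\,\Pi\tau_d(t)\Big)^{1/s_d}
\]
has the required properties.
\end{proof}

Integrals of $\Pi h$ are controlled by such peaks. The exceptional probability is small enough for a union bound over exponentially many measures.

\begin{lemma}\label{ros}
Let $h$ be almost periodic with $\inf h>0$, and let $\eps,M>0$. There are a finite family $\mathcal V$ of linear subspaces and a constant $C_*$ with the following property. If $\alpha$ is a non-random finite measure on a set $S\subset\{\|t\|\le e^{Mn}\}$, then with probability at least $1-e^{-Mn}$,
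\begin{equation}\label{rosineq}
\int\Pi h\,d\alpha\le e^{\eps n}\max_{V\in\mathcal V}\ \sup_{t\in S}\ \Pi h_V(t)\,\alpha\{t':\dist(t'-t,V)\le C_*\}.
\end{equation}
Here $\mathcal V$, $C_*$ and the least admissible $n$ do not depend on $\alpha$ or $S$.
\end{lemma}

\begin{proof}
We take high moments over nearly independent tuples only, in the spirit of \cite{ET}. Fix a subspace $V$ and a constant $C_0$. We prove the statement, for all $\eps$ and $M$, for sets $S$ such that $\dist(t'-t,V)\le C_0$ for all $t,t'\in S$. The proof is by induction on $\dim V$. The case $V=\{0\}$ is trivial, and $V=\R^k$ gives the lemma.

Choose a trigonometric polynomial $\tau$ with $h/h_V\le\tau\le h/h_V+\eps/4$. Then $\tau_V\le1+\eps/4$. Let $\Omega$ be the set of its frequencies not orthogonal to $V$. Consider the slabs
\[
\{t\in S:\ l\le\langle\omega,t\rangle<l+1\},\qquad\omega\in\Omega,\ l\in\mathbb Z .
\]
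At most $Ce^{Mn}$ of them are nonempty. Each satisfies our assumption with the smaller subspace $V\cap\omega^\perp$ and a larger constant. Apply the induction hypothesis with $\eps/2$ and $2M+1$. Outside an event of probability $\frac12e^{-Mn}$, the integral over every slab is then at most $e^{-\eps n/2}$ times the right side of \eqref{rosineq}.

Fix an integer $q>4M/\eps$ and then a large $R$. Call $(t_1,\dots,t_q)\in S^q$ \emph{free} if
\[
\Big|\langle\omega,t_j\rangle+\sum_{l<j}\langle\omega_l,t_l\rangle\Big|\ge R
\]
for all $j$, all $\omega\in\Omega$ and all frequencies $\omega_l$ of $\tau$. For a free tuple, the numbers $b_j=\E\prod_{l\le j}\tau(\xi_1t_l)$ satisfy $b_j\le(1+\eps/4)b_{j-1}+Ce^{-R^2/2}$. Hence $b_q\le e^{\eps q/2}$. By Markov's inequality, outside an event of probability $e^{-\eps qn/4}$,
\begin{equation}\label{free}
\int_{\rm free}\prod_{j\le q}\Pi h(t_j)\,d\alpha^{\otimes q}\le\Big(e^{3\eps n/4}\alpha(S)\sup_S\Pi h_V\Big)^q .
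\end{equation}

Let $Z=\int\Pi h\,d\alpha$. Given $t_1,\dots,t_{j-1}$, the forbidden values of $t_j$ lie in at most $C'$ slabs, where $C'$ is a constant. If some slab carries at least $Z/(2C')$, the induction hypothesis gives \eqref{rosineq}. Otherwise, successive integration shows that the left side of \eqref{free} is at least $(Z/2)^q$. This also gives \eqref{rosineq}, once $V$ is included in $\mathcal V$ and $C_*\ge C_0$.
\end{proof}

Call a convex set $P$ an \emph{$r$-cell} if its diameter is at most $c_0r$ and its volume $|P|$ is at most $c_0r^{k+1}$. Here $c_0$ is any fixed constant.

\begin{lemma}\label{L2}
For any non-random family of $e^{O(n)}$ pairs $(P,r)$, where $P$ is an $r$-cell and $\Lambda^{n/2}\le r\le1$,
\[
\E\max_{(P,r)}\ r^{1-k}\Big(\int_{\|t\|\ge T_0}|\hat\ind_P\,\hat\mu|^2dt\Big)^{1/2}\le\Lambda^ne^{o(n)} .
\]
The only property of $T_0$ needed here is $T_0\to\infty$.
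\end{lemma}

\begin{proof}
Since $\|\ind_P-\ind_{P+x}\|_2^2\le C\|x\|$, the region $\|t\|>T$ contributes $O(1/T)$ to the integral. So we may restrict to $T_0\le\|t\|\le\Lambda^{-(k+1)n}$.

A convex set of diameter $O(r)$ in $\R^l$ has Fourier transform at most $Cr^{l-1}/\|y\|$ at $y$, by integration along lines parallel to $y$. Let $V$ have dimension $j\ge1$. For $x\in V$, let $P_x$ be the section of $P$ by $x+V^\perp$. For $y\in V^\perp$, Plancherel's theorem gives
\begin{equation}\label{sec1}
a_V(y):=\int_V|\hat\ind_P(y+v)|^2dv=(2\pi)^j\int_V|\hat\ind_{P_x}(y)|^2dx\le Cr^{k-j}|P|\le Cr^{2k+1-j}.
\end{equation}
If $j=1<k$, we may instead use the decay bound on both factors $\hat\ind_{P_x}$, or on one of them. Taking the geometric mean, we obtain
\begin{equation}\label{sec2}
a_V(y)\le C\min\{r^{2k-3}\|y\|^{-2},\,r^{2k-1}\|y\|^{-1}\}\le Cr^{2k-2}\|y\|^{-3/2}.
\end{equation}

Fix $\eps>0$ and put $\lambda=e^\eps\Lambda$. Take $\eta$ so small that $\Lambda+\eta\le\lambda$ and $\eta^2\le\eps\Lambda^{k+1}$. Take $\mathcal V$ and $C_*$ from Lemma \ref{ros}, for $h=\psi^2$ and a large $M$, and add $\{0\}$ to $\mathcal V$. Apply Lemma \ref{first} with $s_d=s(d)$ to each $V\in\mathcal V$, and let $\Xi$ be $1$ plus the sum of the resulting variables. For $V=\{0\}$ this gives
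\begin{equation}\label{sup}
|\hat\mu(t)|\le\Pi\psi(t)\le\Xi\lambda^n\|t\|.
\end{equation}
Let $C_1$ exceed $2C_*$ and all the $C_V$. Let $S'$ consist of the points of our range within distance $C_1$ of a line belonging to $\mathcal V$, and let $S$ consist of the remaining points.

Apply \eqref{rosineq} to $d\alpha=|\hat\ind_P|^2dt$ on $S$, for all $P$ simultaneously. We claim that every product $\Pi(\psi^2)_V(t)\,\alpha\{\cdots\}$ is at most $C\Xi^2r^{2k-2}\lambda^{2n}$. Put $j=\dim V$ and $Y=\dist(t,V)$.
\begin{itemize}
\item If $j=0$, combine \eqref{sup} with $|\hat\ind_P(t)|\le Cr^{k-1}/\|t\|$.
\item If $j=1$, then $Y\ge C_1$, and Lemma \ref{first} applies with some $d\ge2$. Since $s(d)\ge2$ and $2(d-1)/s(d)\le3/2$, Jensen's inequality gives $\Pi(\psi^2)_V(t)\le\Xi^2\lambda^{2n}Y^{3/2}$. Now use \eqref{sec2}.
\item If $j=2$, then $(\psi^2)_V\le\lambda^2$ by the definition of $\Lambda_1$. Now use \eqref{sec1}.
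\item If $j\ge3$, then \eqref{coll} and $r\ge\Lambda^{n/2}$ give $\Pi(\psi^2)_V\le e^{\eps n}\Lambda^{n(j+1)/2}\le\lambda^{2n}r^{j-3}$. Again use \eqref{sec1}.
\end{itemize}

On $S'$, the bound \eqref{sup} gives
\[
\int_{S'}|\hat\ind_P\hat\mu|^2dt\le Cr^{2k-2}\,\Xi\lambda^n\int_{S'}\frac{|\hat\mu(t)|}{\|t\|}\,dt .
\]
Suppose that $\|t\|\to\infty$ within bounded distance of a fixed line $V$. Then $|\langle\omega,t\rangle|\to\infty$ for every $\omega\not\perp V$. Approximating $|f|$ by trigonometric polynomials, we get $\E|f(\xi_1t)|\le\sup|f|_V+o(1)\le\lambda$. So the last integral has mean at most $Cn\lambda^n$.

Now take square roots and expectations, using the Cauchy--Schwarz inequality for the part $S'$. The maximum in the statement is always at most $e^{Cn}$, so the exceptional events do not matter for large $M$. As $\eps$ is arbitrary, the lemma follows.
\end{proof}

We next pass from mean values to pointwise values. Let $\mathcal W$ be the finite family of subspaces spanned by subsets of $A-A$. It contains $\{0\}$ and $\R^k$ and is closed under sums. For $W\in\mathcal W$, put
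\[
\rho_W=\max_x\P(X_1\in x+W),\qquad [h]_W=\sup_x\int_{W\cap\{\|w\|\le1\}}|h(x+w)|\,dw,
\]
with $[h]_{\{0\}}=\|h\|_\infty$.

\begin{lemma}\label{phys}
Fix $\eps,M>0$. Let $I\subset\{1,\dots,n\}$, and let $\mu'$ be the distribution of $\sum_{i\in I}\xi_iX_i$ for given $\xi$. Let $h$ be a non-random $e^{Mn}$-Lipschitz function with $|h(x)|\le e^{Mn}/(1+\|x\|)$. Then with probability at least $1-e^{-Mn}$, for all $V\in\mathcal W$,
\[
[h*\mu']_V\le e^{\eps n}\max_{W\in\mathcal W,\ W\supset V}\rho_W^{|I|}[h]_W+e^{-Mn}.
\]
\end{lemma}

\begin{proof}
Denote the maximum by $b$, and put $\tilde h(x)=\int_{V\cap\{\|v\|\le1\}}|h(x+v)|\,dv$. Then $[h*\mu']_V\le\|\tilde h*\mu'\|_\infty$ and $[\tilde h]_W\le C[h]_{V+W}$. We show that for every fixed integer $q$ and every $x$,
\begin{equation}\label{mom}
\E\big(\tilde h*\mu'(x)\big)^q\le(Cb)^q,\qquad C=C(q).
\end{equation}

Expand the power as a sum over $q$ words $a\in A^I$, weighted by their probabilities. Fix the first $q-1$ words. They split $I$ into at most $|A|^{q-1}$ classes, on each of which all these words are constant. Their sums $\sum\xi_ia_i$ depend only on the sums of the $\xi_i$ over the classes.

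For the last word $a$, let $W$ be spanned by the differences $a_i-a_{i'}$ with $i,i'$ in the same class. Given the class sums, $\sum\xi_ia_i$ is normal on a translate of $W$. Let $\bar a_i$ be the average of $a$ over the class of $i$. The conditional covariance form is
\[
\sum_i\langle t,a_i-\bar a_i\rangle^2\ge\tfrac12\max\langle t,a_i-a_{i'}\rangle^2\ge c\|t\|^2,\qquad t\in W,
\]
where the maximum is over the same differences. This normal law is thus a mixture of translates of the normal law with covariance $c$ times the identity on $W$. So the conditional mean of $\tilde h(x-\sum\xi_ia_i)$ is at most $C[h]_{V+W}$.

The words that lead to a given $W$ are constant modulo $W$ on each class. Their total probability is therefore at most $C\rho_W^{|I|}\le C\rho_{V+W}^{|I|}$. Hence summing over the last word contributes a factor at most $Cb$, and \eqref{mom} follows by induction on $q$.

Apply Markov's inequality, with $q$ large, on an $e^{-3Mn}$-net of the ball of radius $e^{3Mn}$. Inside the ball, the Lipschitz bound completes the proof. Outside it, $\tilde h*\mu'\le e^{-Mn}$ whenever $\|\xi\|\le n$.
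\end{proof}

The following decomposition is a multiscale version of the classical approximation of convex sets by polytopes \cite{Du}. A cell is \emph{polyhedral} if it is defined by at most $c_0$ linear inequalities, strict or not.

\begin{lemma}\label{geom}
Let $c_0=c_0(k)$ be large and $r_0>0$ small. For every $B\in\mathfrak B_1$ there are functions $u^-\le\ind_B\le u^+$ with $\int(u^+-u^-)\,dx\le Cr_0^2$. Each of them is a sum, over dyadic $r\in[r_0,1]$, of at most $Cr^{1-k}$ terms $\pm\ind_P$ with polyhedral $r$-cells $P$. All these cells lie within bounded distance of $B$.
\end{lemma}

\begin{proof}
For $k=1$, the set $B$ is itself a polyhedral $1$-cell. If $B$ has no interior, it lies in a polyhedral $1$-cell of volume zero. Otherwise, by John's theorem, $B$ is the image under an affine contraction of a convex set lying between the centered balls of radii $1$ and $k$. Contractions map $r$-cells to $r$-cells, so we assume that $B$ is in this position. Its gauge $p$ is convex and $1$-Lipschitz, and $p(x)\ge\|x\|/k$.

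Partition the surface of $[-1,1]^k$ into nested dyadic cubes $Q$ of side $r$. Let $x_Q$ be the center of $Q$, and let $\Gamma_Q=\{\varrho y:\varrho>0,\ y\in Q\}$. Let $\ell_Q\le p$ be a linear function equal to $p$ at $x_Q$, and put $e_Q=\sup_Q(p-\ell_Q)\le Cr$. By convexity,
\[
e_Q\le\max_z\big(p(x_Q+z)-2p(x_Q)+p(x_Q-z)\big),
\]
where $z$ runs over the half-diagonals of $Q$. For a fixed face and a fixed $z$, the centers lie on $O(r^{2-k})$ lines parallel to $z$. Along each line the second differences are nonnegative and sum to at most $2\|z\|$. Hence
\begin{equation}\label{eQ}
\sum_Qe_Q\le Cr^{3-k}.
\end{equation}

For $r$ below a constant depending on $k$, put
\[
P_Q^+=\Gamma_Q\cap\{\ell_Q\le1\},\qquad P_Q^-=\Gamma_Q\cap\{\ell_Q(x)+e_Q\|x\|_\infty<1\},
\]
and $u_r^\pm=\ind_{\{0\}}+\sum_Q\ind_{P_Q^\pm}$. Note that $\|x\|_\infty$ is linear on $\Gamma_Q$. We have $u_r^-\le\ind_B\le u_r^+$, and \eqref{eQ} gives $\int(u_r^+-u_r^-)\,dx\le Cr^2$.

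Let $Q'$ be the parent of $Q$. On $\Gamma_Q$, the function $u_r^\pm-u_{2r}^\pm$ is a difference of indicators of two polytopes, each defined by boundedly many inequalities. Both lie in
\[
\{\varrho y:\ y\in Q,\ |\varrho-1/p(y)|\le C(e_Q+e_{Q'})\}.
\]
So these $O(r^{1-k})$ polytopes have diameter $O(r)$ and, by \eqref{eQ}, total volume $O(r^2)$. Cut each by parallel hyperplanes into pieces of volume at most $r^{k+1}$. This leaves $O(r^{1-k})$ pieces. It remains to telescope from the coarsest scale to the smallest dyadic $r\ge r_0$.
\end{proof}

The last lemma produces a peak of the characteristic function.

\begin{lemma}\label{peak}
Suppose that $\Lambda_0=\|f\|_{d,U}$ for a linear subspace $U$ of dimension $d$. For every $\eps>0$ there is a non-random $T\ge e^{4\eps n}$ such that, with probability tending to $1$,
\[
\max_{T\le\|t\|\le2T}|\hat\mu(t)|\ge T\Lambda_0^ne^{-5\eps n}.
\]
\end{lemma}

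\begin{proof}
We use a weighted second moment argument. Restrict all functions to $U$, identify $U$ with $\R^d$, and write $\mathcal M$ for the mean value over $U$. Put
\[
v=(|f|/\Lambda_0)^d,\qquad H=\mathcal M(v\log v).
\]
Then $\mathcal Mv=1$ and $H\ge0$. Take $T=\exp\{n(H/d+4\eps)\}$.

First, the maximality of $U$ implies that for every proper subspace $V\subset U$ of dimension $j$,
\begin{equation}\label{ent}
\mathcal M(v_V\log v_V)\le(1-j/d)H .
\end{equation}
This is trivial for $j=0$. For $j\ge1$, the definition of $\Lambda_0$ gives $(v^{j/d})_V\le1$. Apply $x\log(x/y)\ge x-y$ with $x=v$ and $y=(v_V+\delta)v^{j/d}$, and take mean values. Since $\mathcal My\le1+\delta$, letting $\delta\to0$ gives \eqref{ent}.

We also need the Tur\'an--Nazarov inequality \cite{Na}. If $p$ is a trigonometric polynomial on $\R$ with at most $m$ real frequencies, $J$ is an interval, and $E\subset J$ has positive measure, then $\sup_J|p|\le(C|J|/|E|)^{m-1}\sup_E|p|$, with $C$ absolute. Apply it to $p(s)=f(st)$, for which $p(0)=1$. The normal law is a mixture of uniform laws on centered intervals. So $\P(|f(\xi_1t)|<x)\le Cx^{1/|A|}$ for all $t$, and
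\begin{equation}\label{naz}
\sup_t\E\log^2|f(\xi_1t)|<\infty .
\end{equation}

Choose a trigonometric polynomial $w$ with $\inf w>0$ and $\mathcal Mw=1$, uniformly close to $v$. We take it so close that \eqref{ent} holds for $w$ with an added $\eps$, for all $V$, and that
\begin{equation}\label{close}
\|w-v\|_\infty\,\sup_t\E\big|\log|f(\xi_1t)|\big|\le\eps/2 .
\end{equation}
On bounded intervals, $x^{1+\gamma}\le x+\gamma x\log x+C\gamma^2$. So there is $\gamma\in(0,1)$, independent of $V$, with
\begin{equation}\label{gam}
\mathcal M(w_V^{1+\gamma})\le\exp\{\gamma((1-j/d)H+2\eps)\}.
\end{equation}

Let $\Gamma$ be the countable group generated by the frequencies of $f$ and $w$. Consider the integer points with $T\le\|t\|\le2T$. For fixed $\omega\in\Gamma\setminus\{0\}$, only $o(T^d)$ of them satisfy $|\langle\omega,t\rangle|<n$. Remove these points for a finite set of $\omega$ that exhausts $\Gamma\setminus\{0\}$ sufficiently slowly. This leaves a set $S$ with $|S|\asymp T^d$. For every almost periodic $h$ with frequencies in $\Gamma$, we have $\E h(\xi_1t)\to\mathcal Mh$ uniformly in $t\in S$. Moreover, $\E w(\xi_1t)=1+O(e^{-n^2/2})$. Hence $Z=\sum_{t\in S}\Pi w(t)$ satisfies $\E Z=(1+o(1))|S|$.

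We claim that $Z/|S|\to1$ in probability. For $t\in S$, let $S_t$ consist of those $t'\in S$ for which $|\langle\omega,t\rangle+\langle\omega',t'\rangle|<n$ for some nonzero frequencies $\omega,\omega'$ of $w$. Then $|S_t|\le CnT^{d-1}$. Put
\[
Z_*=\max_{t\in S}\sum_{t'\in S_t}\Pi w(t'),\qquad Z_2=\sum_{t\in S}\ \sum_{t'\in S\setminus S_t}\Pi w(t)\,\Pi w(t').
\]
For the pairs in $Z_2$ we have $\E w(\xi_1t)w(\xi_1t')=1+O(e^{-n^2/2})$. So $\E Z_2\le(1+o(1))|S|^2$.

For a fixed proper subspace $V$ of dimension $j$, \eqref{gam} gives
\[
\E(\Pi w_V(t))^{1+\gamma}\le T^{\gamma(d-j)}e^{-\gamma\eps n},\qquad t\in S .
\]
By \eqref{lip} and $V$-invariance, the maximum of $\Pi w_V$ over $S$ is controlled by $n^CT^{d-j}$ points of $S$. Thus
\[
\E\Big[\max_S\Pi w_V;\ \|\xi\|\le n\Big]\le n^CT^{d-j}e^{-\gamma\eps n/2}.
\]
Apply Lemma \ref{ros} in $U$ to $w$ and the counting measures of the sets $S_t$, with $\gamma\eps/4$ in place of $\eps$ and with $M$ large. In \eqref{rosineq} the count is $O(T^j)$ for proper $V$. For $V=U$ it is at most $CnT^{d-1}$, and $w_U=1$. We conclude that $\E Z_*=o(|S|)$.

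Since $Z_2\le Z^2\le Z_2+ZZ_*$, we have $\sqrt{Z_2}\le Z\le\sqrt{Z_2}+Z_*$. Hence $\E\sqrt{Z_2}\ge(1-o(1))|S|$, and so $\E(\sqrt{Z_2}-|S|)^2=o(|S|^2)$. The claim follows.

Finally, fix $t\in S$ and weight the law of $\xi$ by $\Pi w(t)/\E\Pi w(t)$. Under this law the variables $\log|f(\xi_it)|$ are independent and identically distributed. Their variance is bounded by \eqref{naz}. By \eqref{close}, their mean is at least
\[
\mathcal M(v\log|f|)-\eps/2-o(1)=H/d+\log\Lambda_0-\eps/2-o(1).
\]
By Chebyshev's inequality, the points $t$ with $|\hat\mu(t)|<e^{n(H/d-\eps)}\Lambda_0^n=T\Lambda_0^ne^{-5\eps n}$ contribute $o(|S|)$ to $\E Z$. Since $Z/|S|\to1$, some point of $S$ is not of this kind, with probability tending to $1$.
\end{proof}

\section{Proof of the main theorems}

An upper bound in the mean and a matching lower bound in probability give both statements in the definition of the rate.

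\begin{proof}[Proof of Theorem \ref{t3}{\rm(a)} for half-spaces]
We use Esseen's inequality \cite[XVI.3]{Fe}. Let $F$ be a distribution function, and let $G$ be the distribution function of a signed measure of total mass $1$ with bounded density. Then
\[
\|F-G\|_\infty\le C\int_0^{T}|\hat F(s)-\hat G(s)|\,\frac{ds}s+\frac{C\|G'\|_\infty}T,
\]
where hats denote Fourier--Stieltjes transforms. The one-dimensional marginals of $\mu*\chi$ have densities $O(T_0)$. So, with $T=\Lambda_0^{-n}$,
\[
\sup_{B\in\mathfrak H}|\nu(B)|\le C\sup_{\|u\|=1}\int_{T_0}^T\Pi\psi(su)\,\frac{ds}s+Cn\Lambda_0^n .
\]
By \eqref{lip}, it suffices to consider $e^{O(n)}$ directions $u$. For each of them, apply Lemma \ref{ros} to $\psi$ and the image $\alpha$ of $ds/s$ under $s\mapsto su$. Put $\lambda=\Lambda_0+\eta$. Consider $V\in\mathcal V$, a point $t=su$, and $Y=\dist(t,V)$.

If $Y$ exceeds a large constant, the measure in \eqref{rosineq} is at most $C/Y$. In this case Jensen's inequality and Lemma \ref{first}, with $s_d=d$, give $\Pi\psi_V(t)\le\Xi\lambda^nY$. Otherwise $V\ne\{0\}$, because $\|t\|\ge T_0$. Then $\psi_V\le\lambda$, and the total mass of $\alpha$ is $O(n)$. Hence $\E\sup_{\mathfrak H}|\nu|\le e^{3\eps n}\lambda^n$. Since $\eps$ and $\eta$ are arbitrary, Lemma \ref{transfer} completes the proof.
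\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}{\rm(a)} for convex sets]
By Lemma \ref{transfer}, we have to estimate $\nu$ on $\mathfrak B_1$. We may assume $\|\xi\|\le n$. If $B$ does not meet the centered ball of radius $\Lambda^{-n}$, then $\mu(B)=0$ and $|\nu(B)|\le n^C\Lambda^n$. For the other sets, Lemma \ref{geom} with $r_0=\Lambda^{n/2}$ and the positivity of $\mu$ give
\begin{equation}\label{chain}
|\nu(B)|\le Cn\sup_{(P,r)}r^{1-k}|\nu(P)|+n^C\Lambda^n .
\end{equation}
The supremum is over dyadic $r\in[r_0,1]$ and polyhedral $r$-cells $P$ in the ball of radius $2\Lambda^{-n}$.

We first reduce this supremum to a finite maximum. Put $\delta=\Lambda^{kn}$, so that $\delta\le r^{k-1}\Lambda^n\le r^{k+1}$. Let $\sigma$ be a smooth even probability density, scaled to be supported in the ball of radius $\delta$. Add to the inequalities defining $P$ those of an enclosing cube of side $O(r)$. Normalize the coefficients, round them to a dyadic precision of order $\delta\Lambda^n$, and move each constraint inwards or outwards by $C\delta$. This gives $r$-cells $P^\pm$, with a larger $c_0$, such that
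\[
\ind_{P^-}*\sigma\le\ind_P\le\ind_{P^+}*\sigma,\qquad |P^+\setminus P^-|\le C\delta .
\]
The cells $P^\pm$ belong to a non-random family of size $e^{O(n)}$. Up to an error $n^C\delta$, it therefore suffices to estimate, for the cells $P$ of this family,
\[
\int\ind_P*\sigma\,d\nu=h*\mu(0),\qquad h=\ind_{-P}*(\sigma-\sigma*\chi).
\]
The function $h$ satisfies
\begin{equation}\label{h}
\|h\|_1\le Cr^{k+1},\qquad[h]_W\le Cr^{\dim W},\qquad|\hat h|\le|\hat\ind_P|\,\ind_{\{\|t\|\ge T_0\}} .
\end{equation}

We reveal the weights in blocks. The use of successive random averages to pass from $L^2$ bounds to uniform bounds is inspired by Tikhomirov \cite{Ti}. Fix a large integer $J$ and put $n_j=\lfloor jn/J\rfloor$. Let $h_j$ be the convolution of $h$ with the distribution of $\sum_{i\le n_j}\xi_iX_i$. Define
\[
\Theta=\max_{(P,r)}\ \max_{0\le j<J}\ r^{1-k}\Lambda^{-n_j}[h_j]_{\R^k}.
\]
Then $\E\Theta\le e^{o(n)}$. Indeed, if $r^2\le\Lambda^{n_j}$, then $[h_j]_{\R^k}\le\|h\|_1\le Cr^{k-1}\Lambda^{n_j}$. Otherwise $j\ge1$. We then use $[h_j]_{\R^k}\le C\|h_j\|_2$, \eqref{h}, and Lemma \ref{L2} with $n_j$ in place of $n$.

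Apply Lemma \ref{phys} to each block, conditionally on the earlier blocks. Take $M$ large. Outside an event of probability $e^{-Mn/2}$, for all cells of the family, all $j$ and all $V\in\mathcal W$,
\[
[h_j]_V\le e^{\eps n}\max_{W\supset V}\rho_W^{\,n_j-n_{j-1}}[h_{j-1}]_W+e^{-Mn}.
\]
Iterate this inequality, starting from $j=J$ and $V=\{0\}$. The subspaces increase, and we stop on reaching $\R^k$ or $h_0$.

Every proper subspace satisfies $\rho_W\le\Lambda$. So a chain that first reaches $\R^k$ in block $j$ contributes at most $\Lambda^{n-n_j}\,\Theta\, r^{k-1}\Lambda^{n_{j-1}}$, apart from the factors $e^{\eps n}$. A chain that ends at $h_0$ with a subspace $W$ of codimension $d\ge1$ contributes at most
\[
\rho_W^n[h]_W\le C\Lambda^{n(d+1)/2}r^{k-d}\le C\Lambda^nr^{k-1},
\]
by the definition of $\Lambda_2$ and $r\ge\Lambda^{n/2}$. Consequently,
\[
r^{1-k}\|h*\mu\|_\infty\le Ce^{J\eps n}(1+\Theta)\Lambda^{n-n/J}.
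\]
Insert this in \eqref{chain} and take expectations, using $|\nu(B)|\le C$ on the exceptional events. Choosing $\eps=J^{-2}$ with $J$ arbitrarily large completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}{\rm(b)}]
We have $\hat F_\theta(\|\xi\|t)=\hat\mu(t)$. By Lemma \ref{peak}, with probability tending to $1$ there are a unit vector $u$ and $s\in[T,2nT]$ with
\[
|\hat F_\theta(su)|\ge T\Lambda_0^ne^{-5\eps n}.
\]
Let $g\in\mathcal G_D$ have error $\Delta\le2$ on half-spaces. Its marginal $g_u$ in the direction $u$ belongs to the one-dimensional space $\mathcal G_D$ and has bounded integrals over intervals. By Lemma \ref{herm} and \eqref{D}, each derivative of $g_u$ of fixed order has $L^1$ norm at most $e^{o(n)}$.

Let $b$ be a fixed smooth compactly supported function equal to $1$ on $[-1,1]$. The function $b(x/n)e^{isx}$ has variation $O(ns)$, and it equals $e^{isx}$ on the support of the marginal of $F_\theta$. Integration by parts gives, for every fixed $l$,
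\[
|\hat F_\theta(su)|\le Cns\Delta+\Big|\int b(x/n)g_u(x)e^{isx}dx\Big|\le Cn^2T\Delta+s^{-l}e^{o(n)}.
\]
Since $s\ge e^{4\eps n}$, a large $l$ yields $\Delta\ge\Lambda_0^ne^{-6\eps n}$. Together with part (a), this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}{\rm(c)}]
We follow Schmidt \cite{Sch}. Let $g\in\mathcal G_D$ have error $\Delta\le1/2$ on $\mathfrak B$. Its integral over a ball of radius $C\sqrt n$ is at least $1/2$. By Lemma \ref{herm}, there is therefore a ball $B_0$ of radius $e^{-o(n)}$ on which $e^{-o(n)}\le g\le e^{o(n)}$.

Choose $a=m^{-n/(k+1)}e^{-o(n)}$ so that the integral of $g$ over each cap of $B_0$ of angular radius $a$ lies between $m^{-n}e^{-o(n)}$ and $m^{-n}/2$. There are at least $ca^{1-k}$ disjoint such caps. The values of $F_\theta$ are multiples of $m^{-n}$, so the error on each cap is at least $m^{-n}e^{-o(n)}$ in absolute value.

At least half of these errors have the same sign. Removing the corresponding caps from $B_0$ leaves a convex set. Comparing it with $B_0$, we get
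\[
2\Delta\ge\tfrac c2\,a^{1-k}m^{-n}e^{-o(n)}\ge m^{-2n/(k+1)}e^{-o(n)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $k=1$. Then $\Lambda_0=\Lambda_1=\|f\|_{1,\R}$. Every atom of $X_1$ is a Fourier coefficient of $f$, so $\Lambda_2\le\Lambda_0$. Parts (a) and (b) of Theorem \ref{t3} give the result.

For general $k$, let $\Delta^{(j)}$ denote the error for the $j$-th coordinate. Taking marginals gives $\Delta_D(\theta,\mathfrak H)\ge\max_j\Delta_D^{(j)}(\theta,\mathfrak H)$.

Conversely, $F_\theta$ is the product of its marginals. Replace them one at a time by nearly optimal approximations of degree $\lfloor D/k\rfloor$. These approximations have $L^1$ norms at most $e^{o(n)}$ by Lemma \ref{herm}. Every line meets a convex set in an interval, so Fubini's theorem gives
\[
\Delta_D(\theta,\mathfrak B)\le e^{o(n)}\sum_{j=1}^k\Delta^{(j)}_{\lfloor D/k\rfloor}(\theta,\mathfrak B).
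\]
This proves the first assertion. The second holds because the mean value of $|\cos t|$ is $2/\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Invertible affine maps do not change $\Lambda_0,\Lambda_1,\Lambda_2$ or the condition in Theorem \ref{t3}(b). So we compute them assuming that the coordinates of the points of $A$ are algebraically independent.

If $z^1,\dots,z^k\in\mathbb Q^A$ are linearly independent, then the vectors $\sum_{a\in A}z_a^i\,a$ span $\R^k$. Indeed, their determinant is a nonzero rational polynomial in the coordinates. Hence the rational relations among the projections of the points of $A$ to a subspace $U\ne\{0\}$ form a space of dimension at most $k-1$. So at least $m-k+1$ of these projections are rationally independent.

By the Kronecker--Weyl theorem, the corresponding exponentials are distributed on every translate $L$ of $U$ like $\zeta_1,\dots,\zeta_{m-k+1}$. Therefore
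\[
\Big|m\|f\|_{s,L}-\big(\E|\zeta_1+\dots+\zeta_{m-k+1}|^s\big)^{1/s}\Big|\le k-1 .
\]
By convergence of moments in the central limit theorem, for fixed $s\ge1$,
\begin{equation}\label{gen}
\|f\|_{s,L}=m^{-1/2}\big(\Gamma(1+s/2)^{1/s}+o(1)\big),\qquad m\to\infty,
\end{equation}
uniformly in $L$ and in the generic set $A$.

The function $\Gamma(1+s/2)^{1/s}$ is strictly increasing. So, for large $m$, the supremum $\Lambda_0$ is attained at $L=\R^k$. There all $m$ frequencies are rationally independent, which gives
\[
\Lambda_0=\frac1m\big(\E|\zeta_1+\dots+\zeta_m|^k\big)^{1/k}.
\]
Theorem \ref{t3}(b) now gives the rate of $\mathfrak H$.

An affine subspace of codimension $d\ge1$ contains at most $k-d+1$ points of $A$. Hence $\Lambda_2=m^{-2/(k+1)}$ for large $m$.

Let $k\le3$. Then $\Lambda_1=\Lambda_0\ge\Lambda_2$. For $k=1$ this was shown above, and for $k=2,3$ it follows from $\Lambda_0\ge\|f\|_{2,\R^k}=m^{-1/2}$. So $\mathfrak B$ has rate $\Lambda_0$, by Theorem \ref{t3}(a) and $\mathfrak H\subset\mathfrak B$.

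Let $k\ge4$. Then $2/(k+1)<1/2$, and \eqref{gen} gives $\Lambda_0\le\Lambda_1<\Lambda_2$ for large $m$. Parts (a) and (c) of Theorem \ref{t3} show that $\mathfrak B$ has rate $m^{-2/(k+1)}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AHL} C. Aistleitner, R. Hofer, G. Larcher, On parametric Thue--Morse sequences and lacunary trigonometric products, arXiv:1502.06738.
\bibitem{Ay} S. A. Ayvazyan, On short Edgeworth expansions for weighted sums of random vectors, arXiv:2312.14696.
\bibitem{AU} S. A. Ayvazyan, V. V. Ulyanov, A multivariate CLT for ``typical'' weighted sums with rate of convergence of order $O(1/n)$, arXiv:2112.05815.
\bibitem{BKTZ} S. Baker, H. Koivusalo, S. Troscheit, X. Zhang, On the Fourier transform of random Bernoulli convolutions, arXiv:2507.21605.
\bibitem{Bob} S. G. Bobkov, Edgeworth corrections in randomized central limit theorems, Lecture Notes in Math. 2256, Springer, 2020, 71--97.
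\bibitem{BCG} S. Bobkov, G. Chistyakov, F. G\"otze, \emph{Concentration and Gaussian Approximation for Randomized Sums}, Springer, 2023.
\bibitem{Du} R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974), 227--236.
\bibitem{ET} P. Erd\H os, P. Tetali, Representations of integers as the sum of $k$ terms, Random Structures Algorithms 1 (1990), 245--261.
\bibitem{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{K} B. Klartag, Revisiting the Bobkov--Chistyakov--G\"otze theorem on approximately Gaussian marginals, arXiv:2610.16740.
\bibitem{KS} B. Klartag, S. Sodin, Variations on the Berry--Esseen theorem, Theory Probab. Appl. 56 (2012), 403--419.
\bibitem{Na} F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, St. Petersburg Math. J. 5 (1994), 663--717.
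\bibitem{Saz} V. V. Sazonov, On the multi-dimensional central limit theorem, Sankhy\=a Ser. A 30 (1968), 181--204.
\bibitem{Sch} W. M. Schmidt, Irregularities of distribution IX, Acta Arith. 27 (1975), 385--396.
\bibitem{St} W. Stute, Convergence rates for the isotrope discrepancy, Ann. Probab. 5 (1977), 707--723.
\bibitem{Ti} K. Tikhomirov, Singularity of random Bernoulli matrices, Ann. of Math. 191 (2020), 593--634.
\end{thebibliography}

\end{document}
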